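# A Feasible SQP Method with Superlinear Convergence to Solutions of Least Violation for General Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Problems with equality and inequality constraints are studied without assuming that the equality gradients are independent, that multipliers exist, or that the constraints are consistent. A feasible SQP method is given whose iterates satisfy all the inequalities. If the constraints kept satisfied obey the Mangasarian-Fromovitz condition and the generated points are bounded, every accumulation point is stationary for the constraint violation. Suppose that at such a point the data are $C^3$ and the violation satisfies independence and quadratic growth conditions. Then the point is also stationary for the objective among the nearby points of least violation, which need not be isolated. If the objective grows quadratically on these points, the whole sequence converges Q-superlinearly, and Q-quadratically when the third derivatives are Lipschitz. Only first and second derivatives are evaluated.

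**Key words:** General constrained optimization, feasible SQP method, least constraint violation, global convergence, superlinear convergence

## INTRODUCTION

Feasible Sequential Quadratic Programming (SQP) methods keep the inequality constraints satisfied and still converge superlinearly (Panier and Tits, 1987). They extend to equality constraints by the device of Mayne and Polak (1976), in which each equality becomes an inequality and its slack is penalized. On this basis Ren *et al.* (2007) proved global convergence to KKT points, and superlinear convergence under second-order sufficiency and strict complementarity. They assume that the gradients of all equalities and active inequalities are independent throughout the relaxed feasible set. This forces every stationary point of the violation to be feasible, so it excludes inconsistent problems and many consistent ones.

Much is known under weaker assumptions. Jian *et al.* (2005) removed strict complementarity. Stabilized SQP methods need no constraint qualification near a KKT point satisfying second-order sufficiency (Fernández and Solodov, 2010; Wu *et al.*, 2026), but such a point must exist. Byrd *et al.* (2010), Burke *et al.* (2014) and Dai *et al.* (2020) obtain fast convergence to an infeasible stationary point, under second-order conditions that make it isolated. However, when only part of a model is inconsistent, the points of least violation often form a continuum, and the objective should choose among them. Augmented Lagrangian methods make this choice for convex programs (Chiche and Gilbert, 2016; Dai and Zhang, 2023), and for nonconvex programs if their subproblems are solved globally (Birgin *et al.*, 2015).

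This study removes the independence assumption of Ren *et al.* and shows that the objective is still optimized at a superlinear rate. The global assumptions are $C^2$ data, bounded iterates, and the Mangasarian-Fromovitz condition for the relaxed set only. At an accumulation point we use a growth and independence condition H 4 on the violation, and a growth condition H 5 on the objective. Under H 4 the point is stationary for the objective on the local set of least violation (Theorem 1). Under H 4 and H 5 the convergence is superlinear (Theorem 3). For semialgebraic constraints a weaker stationarity holds without any growth condition (Theorem 2).

The regular case and the case of an isolated nondegenerate infeasible point are both included. We know of no earlier superlinear result for nonconvex problems in which the objective selects the limit from a continuum of infeasible points of least violation. The price, compared with Ren *et al.*, is the use of exact Hessians and, in H 4, of $C^3$ data.

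Several ingredients are borrowed. The global direction is the norm-relaxed direction of Cawood and Kostreva (1994), and the feasibility correction is of the kind used by Panier and Tits (1987) and Ren *et al.* (2007). Identification by thresholds follows Facchinei *et al.* (1998), and rank truncation in Newton's method is used as in Zeng (2023). Penalty limits under a lower-level error bound have been analyzed in bilevel optimization (Kwon *et al.*, 2024).

## DESCRIPTION OF ALGORITHM

Consider the problem

$$\min\{f_0(x)\mid x\in R\},\qquad R=\{x\in E^n\mid f_j(x)\le0,\ j\in L_1;\ f_j(x)=0,\ j\in L_2\},\tag{1}$$

where $L=L_1\cup L_2$ is finite and $R$ may be empty. Fix $L_0$ with $L_1\subseteq L_0\subseteq L$ and put

$$R_+=\{x\in E^n\mid f_j(x)\le0,\ j\in L_0\}.$$

Fix also a violation measure $F$, that is, a function with $F\ge0$ on $R_+$ and $R=\{x\in R_+\mid F(x)=0\}$. Three choices are:

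- (I) $L_0=L$ and $F=-\sum_{j\in L_2}f_j$. This is the setting of Ren *et al.* (2007), with the sign of the penalty taken as in Mayne and Polak (1976).
- (II) $L_0=L_1$ and $F=\sum_{j\in L_2}f_j^2$.
- (III) $L_0=L_1$ and $F=-\sum_{j\in L_2}f_j$, when the inequalities already imply $f_j\le0$ for $j\in L_2$.

Write $g_j=\nabla f_j$ and $I(x)=\{j\in L_0\mid f_j(x)=0\}$. For $J\subseteq L_0$, let $f_J=(f_j,\ j\in J)$, let $N_J$ be the matrix with columns $g_j$, $j\in J$, and let $N=N_{L_0}$. Let $S$ be the set of KKT points of

$$\min\{F(x)\mid x\in R_+\}.\tag{2}$$

Thus $x\in S$ when $x\in R_+$ and $\nabla F(x)+N(x)u=0$ for some $u\ge0$ supported on $I(x)$. The problem to be solved is

$$\min\{f_0(x)\mid x\in S\}.\tag{3}$$

A point $x\in S$ is **B-stationary** for (3) if $g_0(x)^Td\ge0$ for every limit $d$ of quotients $(x^i-x)/t_i$ with $x^i\in S$ and $t_i\downarrow0$.

Two assumptions hold throughout.

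**H 1:** $F$ and all $f_j$ are twice continuously differentiable, and a point of $R_+$ is known.

**H 2:** For each $x\in R_+$, there is no nonzero $\lambda\ge0$ supported on $I(x)$ with $N(x)\lambda=0$.

By H 2, all local minimizers of (2) lie in $S$. In particular $R\subseteq S$.

We first construct the local step. For $J\subseteq L_0$ and $z=(x,u)\in E^n\times E^{|J|}$, put

$$\ell_J(z)=F(x)+u^Tf_J(x),\qquad h(z)=f_0(x).$$

Given $x\in R_+$ and a threshold $\delta>0$, let $I=\{j\in L_0\mid f_j(x)\ge-\delta\}$. If $N_I(x)^TN_I(x)$ has an eigenvalue below $\delta^2$, set $\sigma(x)=\infty$; no step is defined. Otherwise let

$$Q=(N_I(x)^TN_I(x))^{-1}N_I(x)^T,\quad u=-Q\nabla F(x),\quad z=(x,u),\quad K=\nabla^2\ell_I(z).$$

Split an orthonormal eigenbasis of $K$ into the columns of $U$, with eigenvalues of modulus greater than $\delta$, and the remaining columns $V$. Empty blocks are omitted. With $t_+=\max\{t,0\}$, define

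$$w=(w_x,v)=-U(U^TKU)^{-1}U^T\nabla h(z),\qquad s=\|\nabla\ell_I(z)\|+\|V^T\nabla h(z)\|,$$

$$\sigma(x)=s+\|KV\|+\sum_{j\in I}(-u_j)_++\sum_{j\in I,\ u_j\le\delta}(-v_j)_+.\tag{4}$$

Note that $\nabla h(z)+Kw=VV^T\nabla h(z)$. If $s>0$, put

$$W=\nabla^2h(z)+\frac{\nabla^2\ell_I(z+sw)-K}{s}.$$

If moreover $V^TWV$ is positive definite, the QP subproblem

$$\min\ \nabla h(z)^Tp+\tfrac12p^TWp\quad\text{s.t.}\quad U^T(\nabla\ell_I(z)+Kp)=0\tag{5}$$

has a unique solution $p$. It is determined by the constraint and by $V^T(\nabla h(z)+Wp)=0$. Let $d$ be the $x$-part of $p$. With $e=(1,\dots,1)^T$ and a parameter $\tau\in(2,3)$, define

$$x^+=x+d-Q^T\big(\|d\|^\tau e+f_I(x+d)\big).\tag{6}$$

In all other cases $x^+$ is undefined.

**Lemma 1:** Fix $\delta$. If $x^i\in R_+$, $x^i\to x^*$ and $\sigma(x^i)\to0$, then $x^*\in S$ and $x^*$ is B-stationary for (3).

**Proof:** Pass to a subsequence on which $I$ is constant. Then $N_I(x^*)$ has full column rank, so the vectors $u$ converge to some $u^*$. Since $\|w\|\le\|\nabla h\|/\delta$, we may assume that the vectors $w$ converge to some $(w_x,v)$.

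By (4), $f_I(x^*)=0$, $u^*\ge0$ and $\nabla F(x^*)+N_I(x^*)u^*=0$. Hence $x^*\in S$. Also $I=I(x^*)$, because $f_j(x^*)\le-\delta$ for $j\notin I$. With $H=\nabla^2_{xx}\ell_I(x^*,u^*)$, the remaining terms of (4) give, at $x^*$,

$$g_0+Hw_x+N_Iv=0,\qquad N_I^Tw_x=0,\qquad v_j\ge0\ \text{ if }u_j^*=0.\tag{7}$$

Let $(y^i-x^*)/t_i\to d$ with $y^i\in S$ and $t_i\downarrow0$. For large $i$, the multiplier of $y^i$ is supported on $I$. It therefore equals the value at $y^i$ of the $C^1$ function $-(N_I^TN_I)^{-1}N_I^T\nabla F$. Differentiating the KKT equation along $y^i$ gives $Hd+N_I\xi=0$ for some $\xi$. Moreover $g_j^Td\le0$ for $j\in I$, with equality if $u^*_j>0$. By (7),

$$g_0^Td=w_x^TN_I\xi-v^TN_I^Td=-\sum_{j\in I,\ u_j^*=0}v_j\,g_j^Td\ge0.\qquad\blacksquare$$

**Algorithm A:**

**Step 0:** Choose $x^1\in R_+$, a compact set $\Sigma$ of symmetric positive definite matrices, $\alpha\in(0,1)$ and $\tau\in(2,3)$. Set $\rho=1$ and $k=1$.

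**Step 1:** Set $y=x^k$ and $\Phi=\rho f_0+F$.

**Step 2:** Choose $B\in\Sigma$. Find the solution $(d,\zeta)$ and multipliers $(\lambda_0,\lambda)$ of

$$\min\ \zeta+\tfrac12d^TBd\quad\text{s.t.}\quad\nabla\Phi(y)^Td\le\zeta,\quad f_j(y)+g_j(y)^Td\le\zeta,\ j\in L_0.\tag{8}$$

**Step 3:** Go to Step 5 if $\lambda_0>0$ and $u=\lambda/\lambda_0$ satisfies

$$\|\rho g_0(y)+\nabla F(y)+N(y)u\|\le\rho^2,\qquad u_j|f_j(y)|\le\rho^4,\ j\in L_0.\tag{9}$$

**Step 4:** Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $y+td\in R_+$ and $\Phi(y+td)\le\Phi(y)+\alpha t\zeta$. Replace $y$ by $y+td$ and go to Step 2.

**Step 5:** Set $x^{k+1}=y$, increase $k$ by one, and set $\delta=\rho^{1/3}$.

**Step 6:** If $\sigma(x^k)=0$, STOP. If $x^+$ is defined at $x^k$ and

$$x^+\in R_+,\qquad\|x^+-y\|\le\delta,\qquad\sigma(x^+)\le\tfrac12\sigma(x^k),\tag{10}$$

set $x^{k+1}=x^+$, increase $k$ by one, and repeat Step 6. Otherwise halve $\rho$ and go to Step 1.

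**Remarks:** (1) A run from Step 1 to Step 5 is called a *stage*, and its final $y$ is its *output*. The penalty parameter of the stage is $1/\rho$. The difference quotient in $W$ supplies the curvature of $S$, which would otherwise require third derivatives.

(2) H 2 and the knowledge of a point of $R_+$ can always be arranged by elastic variables. Replace each $f_j$, $j\in L$, by $f_j-b_j$, add the equalities $-b_j=0$, and use choice (I). Increasing all $b_j$ decreases all constraints, so H 2 holds. Minimizing $F$ over the admissible $b$ gives the $\ell_1$ violation of (1).

## GLOBAL CONVERGENCE OF ALGORITHM

From now on we also assume:

**H 3:** The points $x^k$ and $y$ generated by the algorithm lie in a bounded set.

**Lemma 2:** Every stage ends after finitely many steps.

**Proof:** The optimality conditions of (8) give $(\lambda_0,\lambda)\ge0$ and

$$Bd+\lambda_0\nabla\Phi+N\lambda=0,\qquad\lambda_0+\sum_j\lambda_j=1,\qquad\zeta=-d^TBd+\sum_j\lambda_jf_j\le0.\tag{11}$$

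In particular $d$ is bounded. If $\zeta=0$, then $d=0$ and $\lambda_jf_j=0$. In that case $\lambda_0>0$ by H 2, and (9) holds. So $\zeta<0$ in Step 4. For $t\le1$,

$$\Phi(y+td)\le\Phi(y)+t\zeta+o(t),\qquad f_j(y+td)\le(1-t)f_j(y)+t\zeta+o(t),$$

where $o(t)$ is uniform by H 3. Thus the line search is finite.

Suppose that a stage is infinite. If $\zeta$ stays away from zero, so does $t$, and $\Phi(y)\to-\infty$, contrary to H 3. Hence $\zeta\to0$ along a subsequence on which $y$ and $(\lambda_0,\lambda)$ converge. By (11), $d\to0$ and $\lambda_jf_j\to0$ there, and the limit of $\lambda_0$ is positive by H 2. Then (9) eventually holds, a contradiction. ∎

The next assumption concerns a single point $x^*\in S$.

**H 4:** $F$ and all $f_j$ are $C^3$ near $x^*$, and the vectors $g_j(x^*)$, $j\in I_*=I(x^*)$, are linearly independent. Let $u^*$ be the multiplier of (2) at $x^*$, and put

$$J_+=\{j\mid u_j^*>0\},\quad J_0=I_*\setminus J_+,\quad M=\{x\mid f_{J_+}(x)=0\},\quad Z=\{x\in M\mid F(x)=F(x^*)\}.$$

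(i) For some $\kappa>0$ and all $x\in M$ near $x^*$, $F(x)\ge F(x^*)+\kappa\operatorname{dist}(x,Z)^2$.

(ii) With $H=\nabla^2F(x^*)+\sum_ju_j^*\nabla^2f_j(x^*)$, the projections of $g_j(x^*)$, $j\in J_0$, onto the following subspace are linearly independent:

$$T=\{d\mid N_{J_+}(x^*)^Td=0,\ d^THd=0\}.$$

By (i), $H$ is positive semidefinite on the tangent space of $M$, so $T$ is indeed a subspace.

We use a result of Rebjock and Boumal (2025). If a $C^3$ function grows quadratically away from its set of minimizers near a local minimizer, then that set is locally a $C^2$ manifold whose tangent space is the kernel of the Hessian. Applied in a chart of $M$, it shows that $Z$ is a $C^2$ manifold near $x^*$ with tangent space $T$ at $x^*$.

By (ii), $Z$ has a $C^2$ parametrization $\psi$ with $\psi(0)=x^*$ and $f_j(\psi(a))=a_j$ for $j\in J_0$. Put

$$\varphi=f_0\circ\psi,\qquad C=\{a\mid a_j\le0,\ j\in J_0\}.$$

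Each $x\in Z$ near $x^*$ locally minimizes $F$ on $M$. It has a multiplier $\bar u(x)>0$ indexed by $J_+$, which is a $C^2$ function of $x$. Define, near $x^*$,

$$Z_{J_+}=\{(x,\bar u(x))\mid x\in Z\},\qquad Z_{I_*}=\{(x,(\bar u(x),0))\mid x\in Z,\ f_{J_0}(x)=0\}.$$

In either manifold, $z^*$ denotes the point above $x^*$.

**Lemma 3:** Let H 4 hold and let $J$ be $J_+$ or $I_*$. Then $\nabla\ell_J=0$ on $Z_J$, the tangent space of $Z_J$ at $z^*$ is $\ker\nabla^2\ell_J(z^*)$, and

$$\operatorname{dist}(z,Z_J)=O(\|\nabla\ell_J(z)\|)\quad\text{near }z^*.\tag{12}$$

Moreover, $x^*$ is a local minimizer of $F$ on $R_+$.

**Proof:** The first claim holds by construction. It implies that, at each point of $Z_J$, the tangent space lies in the kernel of $\nabla^2\ell_J$.

Let $(d,\xi)$ be in the kernel at $z^*$, so that $Hd+N_J\xi=0$ and $N_J^Td=0$. Then $d^THd=0$, hence $d\in T$, and $\xi$ is determined by $d$. By (ii), the kernel has dimension at most $\dim T-|J\setminus J_+|=\dim Z_J$. So it equals the tangent space.

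Let $\bar z$ be a point of $Z_J$ nearest to $z$. Then $z-\bar z$ is normal to $Z_J$ at $\bar z$, and

$$\nabla\ell_J(z)=\nabla^2\ell_J(\bar z)(z-\bar z)+O(\|z-\bar z\|^2).\tag{13}$$

By continuity, $\nabla^2\ell_J(\bar z)$ is uniformly injective on the normal space. This proves (12).

Finally, for $x\in R_+$ near $x^*$, choose $\hat x\in M$ with $\|\hat x-x\|=O(\|f_{J_+}(x)\|)$. The gradient of $F+\sum_ju^*_jf_j$ vanishes at $x^*$, so

$$F(x)=F(\hat x)+\sum_{j\in J_+}u_j^*|f_j(x)|+o(\|f_{J_+}(x)\|)\ge F(\hat x)\ge F(x^*).\qquad\blacksquare$$

**Lemma 4:** Let H 4 hold.

(1) Near $x^*$, $S=Z\cap R_+=\psi(C)$. Thus $S$ is locally the set of points of least violation.

(2) Let $y\in R_+$ and $u\ge0$ satisfy (9), with $\rho>0$ and $(y,\rho)$ close to $(x^*,0)$. Then there are $a\in C$ near $0$ and $v\ge0$ such that

$$y=\psi(a)+O(\rho),\qquad\nabla\varphi(a)+\sum_{j\in J_0}v_je_j=O(\rho),\qquad\sum_{j\in J_0}v_ja_j=O(\rho),\tag{14}$$

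where $e_j$ is the $j$th coordinate vector.

**Proof:** We also allow $\rho=0$, for which (9) says that $y\in S$. For $j\notin I_*$, (9) gives $u_j=O(\rho^4)$. By linear independence, $u\to u^*$ as $(y,\rho)\to(x^*,0)$. Hence $f_j(y)=O(\rho^4)$ for $j\in J_+$. With $z=(y,u_{J_+})$,

$$\nabla\ell_{J_+}(z)=-\big(\rho g_0(y)+N_{J_0}(y)u_{J_0},\ 0\big)+O(\rho^2).\tag{15}$$

Put $\theta=\rho+\|u_{J_0}\|$, which is small. By (12), a nearest point $\bar z=(\bar x,\bar u(\bar x))$ of $Z_{J_+}$ satisfies $\|z-\bar z\|=O(\theta)$.

Each unit tangent vector $d$ of $Z$ at $\bar x$ is the $x$-part of a bounded tangent vector of $Z_{J_+}$ at $\bar z$. That vector lies in $\ker\nabla^2\ell_{J_+}(\bar z)$, so by (13) its product with $\nabla\ell_{J_+}(z)$ is $O(\theta^2)$. Insert (15) and replace $y$ by $\bar x$, at a cost $O(\theta^2)$. If $P$ is the projection onto the tangent space of $Z$ at $\bar x$, we obtain

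$$P\big(\rho g_0(\bar x)+N_{J_0}(\bar x)u_{J_0}\big)=O(\theta^2).\tag{16}$$

By (ii), this gives $\|u_{J_0}\|=O(\rho+\theta^2)$. Since $\theta$ is small, it follows that $\theta=O(\rho)$.

For $\rho=0$ we conclude that $y\in Z$. Conversely, a point $x\in Z\cap R_+$ near $x^*$ lies in $S$, with multiplier $(\bar u(x),0)$. This proves (1).

For $\rho>0$, the vector $v=u_{J_0}/\rho$ is bounded. Write $\bar x=\psi(\bar a)$. For $j\in J_0$ we have $\bar a_j=f_j(y)+O(\rho)$, $f_j(y)\le0$ and $v_j|f_j(y)|\le\rho^3$. So the projection $a$ of $\bar a$ onto $C$ satisfies $a=\bar a+O(\rho)$ and $v_ja_j=O(\rho)$. Dividing (16) by $\rho$ and passing to the coordinates $a$ gives (14). ∎

**Theorem 1:** Let H 1 to H 3 hold. Algorithm A either stops at a B-stationary point of (3), or generates an infinite sequence $\{x^k\}\subset R_+$. In the second case, every accumulation point $x^*$ has the following properties.

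(1) $x^*\in S$.

(2) If H 4 holds at $x^*$, then $x^*$ locally minimizes the violation and is B-stationary for (3).

(3) For choice (I), if the vectors $g_j(x^*)$, $j\in L_2\cup I(x^*)$, are linearly independent, then $x^*$ is a KKT point of (1).

**Proof:** Finite termination is covered by Lemma 1 with a constant sequence. Otherwise, by Lemma 2, one of two cases occurs.

**A:** There are finitely many stages. Then Step 6 is repeated forever with a fixed $\delta$, and $\sigma(x^k)\to0$. By Lemma 1, $x^*\in S$ and $x^*$ is B-stationary.

**B:** There are infinitely many stages. Then $\rho\to0$ and $\delta\to0$. By (10), $x^*$ is the limit of outputs $y^i$, which satisfy (9) with multipliers $u^i$ and parameters $\rho_i\to0$. The $u^i$ are bounded, since otherwise a limit of $u^i/\|u^i\|$ would violate H 2. Passing to the limit in (9) gives $x^*\in S$. Under H 4, (14) yields $\nabla\varphi(0)^Tb\ge0$ for all $b\in C$. By Lemma 4 (1), this is B-stationarity.

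Together with Lemma 3, this proves (1) and (2).

In the situation of (3), a multiplier $u^*$ of (2) satisfies

$$\sum_{j\in L_1}u_j^*g_j(x^*)+\sum_{j\in L_2}(u_j^*-1)g_j(x^*)=0.$$

By independence, $u^*_j=1$ for $j\in L_2$, so $x^*\in R$. In case A, $x^*$ is B-stationary on $R\subseteq S$, hence a KKT point by independence. In case B, (9) gives

$$g_0(y^i)+\sum_{j\in L_1}\frac{u_j^i}{\rho_i}g_j(y^i)+\sum_{j\in L_2}\frac{u_j^i-1}{\rho_i}g_j(y^i)=O(\rho_i).$$

The coefficients of the inactive constraints are $O(\rho_i^3)$. The others converge by independence, and their limits are KKT multipliers of (1). ∎

For semialgebraic constraints, the objective restricts the limit even when no growth condition holds.

**Theorem 2:** Let H 1 to H 3 hold, and let $F$ and $f_j$, $j\in L_0$, be semialgebraic. There is a finite partition of $S$ into $C^1$ manifolds, independent of $f_0$, with the following property. If $x^*$ is an accumulation point at which $g_j(x^*)$, $j\in I(x^*)$, are linearly independent, then $x^*$ is a critical point of $f_0$ on the manifold containing it.

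**Proof:** We use the existence of Thom stratifications (Loi, 1997). The set $R_+$ has a finite partition into $C^1$ manifolds $Y$, compatible with any given finite family of semialgebraic subsets, such that $F|_Y$ has constant rank and the following holds. If $y^i\in Y$, $y^i\to x\in Y'$ and $\ker d(F|_Y)(y^i)\to T'$, then $\ker d(F|_{Y'})(x)\subseteq T'$.

Take the partition compatible with $S$ and with all the faces $\{x\in R_+\mid I(x)=J\}$. Let $Y'\subseteq S$ be the manifold containing $x^*$. It lies in one face, so the KKT equation of (2) gives $d(F|_{Y'})(x^*)=0$.

In case A of Theorem 1, the claim follows from B-stationarity.

In case B, let $J=\{j\in I(x^*)\mid|f_j(y^i)|\le\rho_i^2\}$. By independence, there is $\tilde y^i=y^i+O(\rho_i^2)$ with $f_j(\tilde y^i)=0$ on $J$ and $f_j(\tilde y^i)=f_j(y^i)$ on $I(x^*)\setminus J$. For large $i$, $\tilde y^i\in R_+$ and $I(\tilde y^i)=J$. By (9), $u^i_j=O(\rho_i^2)$ for $j\notin J$, so

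$$\rho_ig_0(\tilde y^i)+\nabla F(\tilde y^i)+N_J(\tilde y^i)u_J^i=O(\rho_i^2).$$

Pass to a subsequence with all $\tilde y^i$ in one manifold $Y$ and $\ker d(F|_Y)(\tilde y^i)\to T'$. A unit vector $d$ in this kernel is orthogonal to $\nabla F(\tilde y^i)$ and to the columns of $N_J(\tilde y^i)$. Hence $g_0(\tilde y^i)^Td=O(\rho_i)$. Therefore $g_0(x^*)$ is orthogonal to $T'$, which contains the tangent space of $Y'$ at $x^*$. ∎

**Remarks:** Without growth, the test (9) does not imply B-stationarity in the limit. Take $R_+=E^2$, $F=x_2^2(x_1^2+x_2^2)$ and $f_0=x_1+3x_2$, so that $S=\{x\mid x_2=0\}$. For $t>0$ and $\rho=2t^3$, the point $(-t,-t)$ is a strict local minimizer of $\rho f_0+F$. These points tend to the origin, which is not B-stationary.

## THE RATE OF CONVERGENCE

In this section H 4 holds at $x^*$, together with one more assumption.

**H 5:** For some $\kappa'>0$ and all $x\in S$ near $x^*$, $f_0(x)\ge f_0(x^*)+\kappa'\|x-x^*\|^2$.

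Strict complementarity is not assumed. By H 5 and Lemma 4 (1), $0$ is a local minimizer of $\varphi$ on $C$. Thus there is $v^*\ge0$, unique by H 4 (ii), such that

$$g_0(x^*)+N_{J_0}(x^*)v^*\ \text{ is orthogonal to }T.\tag{17}$$

**Lemma 5:** In the situation of Lemma 4 (2), $\|y-x^*\|=O(\sqrt\rho)$.

**Proof:** By (14), $\nabla\varphi(a)^Ta=O(\rho)$. Since $2a\in C$, H 5 and Taylor's formula give, for some $c>0$,

$$c\|a\|^2\le\varphi(2a)-\varphi(0)=2\nabla\varphi(a)^Ta+o(\|a\|^2).$$

So $\|a\|^2=O(\rho)$, and the claim follows from (14). ∎

Write $\ell=\ell_{I_*}$ and $K_*=\nabla^2\ell(z^*)$. We say that $x\in R_+$ is *identified* at the threshold $\delta$ if $I=I_*$, $\sigma(x)<\infty$, and $V$ has exactly $\dim\ker K_*$ columns.

**Lemma 6:** There is a function $\omega(r)\to0$ as $r\to0$ with the following property. Let $x$ be identified and let $r=\|x-x^*\|>0$ be small. Then $x^+$ is defined, $x^+\in R_+$, and

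$$\|x^+-x^*\|\le r\,\omega(r).$$

Furthermore, $s$ lies between two positive multiples of $r$. The terms $\|KV\|$, $(-u_j)_+$ for $j\in I_*$, and $(-v_j)_+$ for $j\in J_0$ are $O(r)$. The neighborhood, $\omega$ and the constants do not depend on $\delta$. If the third derivatives are Lipschitz near $x^*$, one may take $\omega(r)=O(r)$.

**Proof:** For identified $x$, the quantities $u,U,V,w,s,W$ and $x^+$ do not otherwise depend on $\delta$. Below, $\omega(r)$ stands for a suitable constant times the sum of $r$ and the modulus of continuity of the third derivatives at $r$.

*The limiting system.* The $x$-parts of the points of $Z_{I_*}$ near $z^*$ lie in $S$. By H 5, $z^*$ locally minimizes $h$ on $Z_{I_*}$. By Lemma 3, $\nabla h(z^*)$ is therefore orthogonal to $\ker K_*$. So there is $w^*$ in the range of $K_*$ with $\nabla h(z^*)+K_*w^*=0$. Put

$$\Psi=h+(w^*)^T\nabla\ell,\qquad W_*=\nabla^2\Psi(z^*).$$

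Then $\nabla\Psi(z^*)=0$, and $\Psi=h$ on $Z_{I_*}$. A nonzero vector of $\ker K_*$ is tangent to a curve in $Z_{I_*}$ and has a nonzero $x$-part. Expanding $\Psi$ along this curve and using H 5 shows that $W_*$ is positive definite on $\ker K_*$.

Write $w^*=(w_x^*,\hat v)$. At $x^*$ we have $g_0+Hw_x^*+N_{I_*}\hat v=0$ and $N_{I_*}^Tw_x^*=0$. For $d\in T$, semidefiniteness of $H$ on the tangent space of $M$ gives $d^THw_x^*=0$. Hence $\hat v_{J_0}$ satisfies (17), and $\hat v_{J_0}=v^*\ge0$.

*Perturbation.* Let $\Delta=z^*-z$. Since $u$ is a smooth function of $x$, we have $r\le\|\Delta\|=O(r)$ and $K=K_*+O(r)$. The nonzero eigenvalues of $K_*$ are separated from zero. Hence $VV^T$ is within $O(r)$ of the projection onto $\ker K_*$, and

$$\|KV\|=O(r),\qquad\|(U^TKU)^{-1}\|=O(1),\qquad w=w^*+O(r),\qquad V^Tw^*=O(r).$$

This proves the bounds on $\|KV\|$, $(-u_j)_+$ and $(-v_j)_+$. It also gives $V^TKw^*=(V^TKV)V^Tw^*=O(r^2)$.

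Expand $\nabla\ell$ and $\nabla\Psi=\nabla h+(\nabla^2\ell)w^*$ between $z$ and $z^*$, and use the last estimate. We obtain

$$\nabla\ell(z)+K\Delta=O(r^2),\qquad V^T(\nabla h(z)+W_*\Delta)=O(r\omega(r)).\tag{18}$$

The linear map $q\mapsto(U^TKq,\ V^TW_*q)$ has a uniformly bounded inverse. Indeed, its first block determines $U^Tq$, and $V^TW_*V$ is uniformly positive definite. So (18) shows that $s$ lies between two positive multiples of $r$.

*The step.* Since $s=O(r)$,

$$W=\nabla^2h(z)+\int_0^1\nabla^3\ell(z+tsw)[w]\,dt=W_*+O(\omega(r)).$$

Thus $V^TWV$ is positive definite and $p$ exists. Subtracting (18) from the equations that determine $p$ gives

$$U^TK(p-\Delta)=O(r^2),\qquad V^TW(p-\Delta)=O(r\omega(r)).$$

Hence $p-\Delta=O(r\omega(r))$. In particular $x+d-x^*=O(r\omega(r))$ and $\|d\|/r\to1$.

*Feasibility.* The $U$-component of $\nabla\ell(z)+Kp$ is zero. By (18), its $V$-component is $V^TK(p-\Delta)+O(r^2)=O(r^2)$. The last block of this vector is $f_I(x)+N_I(x)^Td$. Therefore $f_I(x+d)=O(r^2)$, and the correction $x^+-x-d$ in (6) is $O(r^2)$. This proves the bound on $\|x^+-x^*\|$.

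Since $N_I(x)^TQ^T$ is the identity and $\tau<3$,

$$f_I(x^+)=f_I(x+d)+N_I(x)^T(x^+-x-d)+O(r^3)=-\|d\|^\tau e+O(r^3)<0.$$

The other constraints are inactive at $x^*$, so $x^+\in R_+$. ∎

**Theorem 3:** Let H 1 to H 3 hold, and let Algorithm A generate an infinite sequence with an accumulation point $x^*$ satisfying H 4 and H 5. Then there are only finitely many stages, $x^k\to x^*$, and

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

If the third derivatives of $F$ and the $f_j$ are Lipschitz near $x^*$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.

**Proof:** Suppose that there are infinitely many stages. As in Theorem 1, $x^*$ is then a limit of outputs $y$ with $\rho\to0$. By Lemma 5, these outputs satisfy $\|y-x^*\|\le c\sqrt\rho$ for a constant $c$.

Take such a stage with $\rho$ small, and let $x\in R_+$ satisfy $r=\|x-x^*\|\le c\sqrt\rho$. Then $r/\delta\le c\rho^{1/6}$ and $\delta$ are both small. The following quantities are $O(r)$, hence below $\delta$:

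- $|f_j(x)|$ for $j\in I_*$;
- the moduli of the $\dim\ker K_*$ eigenvalues of $K$ nearest to zero.

The following are bounded away from zero, hence above $\delta$:

- $|f_j(x)|$ for $j\in L_0\setminus I_*$;
- the singular values of $N_{I_*}(x)$;
- the moduli of the other eigenvalues of $K$;
- $u_j$ for $j\in J_+$.

So $x$ is identified, and the last sum in (4) involves only indices of $J_0$. By Lemma 6, $\sigma(x)$ lies between two fixed positive multiples of $r$. It vanishes at $x^*$.

If $r>0$, Lemma 6 gives $x^+\in R_+$ and $\|x^+-x^*\|\le r\omega(r)$. For small $\rho$, the same conclusions therefore apply to $x^+$, and

$$\sigma(x^+)\le\tfrac12\sigma(x),\qquad\|x^+-y\|\le2c\sqrt\rho\le\delta.$$

Thus (10) holds. By induction from $x=y$, the algorithm never returns to Step 1, a contradiction.

So Step 6 is eventually repeated forever with a fixed $\delta$, and $\sigma(x^k)\to0$. This $\delta$ need not be small. Nevertheless, every $x^k$ with $k$ large and $x^k$ close to $x^*$ is identified. Closeness to $x^*$ gives $I\supseteq I_*$, and $\|f_I(x^k)\|\le\sigma(x^k)$ excludes every other index. Closeness also gives at least $\dim\ker K_*$ columns in $V$, and $\|KV\|\le\sigma(x^k)$ excludes any further column.

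Such an $x^k$ differs from $x^*$, since otherwise $s=0$ and no step would be defined. Lemma 6 now applies, and it keeps the next iterate in the same neighborhood. The convergence and both rates follow by induction. ∎

**Remarks:** (1) Let the data be $C^3$ and use choice (I). If the independence condition of Theorem 1 (3) holds at $x^*$, then $J_+=L_2$, $Z=M$, and H 4 holds. Also $S=R$ near $x^*$, so second-order sufficiency implies H 5. This is the case treated by Ren *et al.* (2007), here without strict complementarity.

(2) Let the data be $C^3$, and let $x^*$ be an infeasible point at which (2) satisfies linear independence, strict complementarity and second-order sufficiency. Then $Z=\{x^*\}$ locally, and H 4 and H 5 hold. This is the case of rapid infeasibility detection.

(3) The following problem belongs to neither case. For $b\ge0$, consider

$$\min\ x_1\quad\text{s.t.}\quad-x_2\le0,\qquad-b-(x_1^2+x_2^2-1)^2=0,$$

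with choice (III) and $x^*=(-1,0)$. Here $J_+=\emptyset$, $Z$ is the unit circle, and $T$ is spanned by $(0,1)$, so H 4 holds. On the circle, $f_0(x)-f_0(x^*)=\frac12\|x-x^*\|^2$, so H 5 holds, with $v^*=0$.

For $b>0$ the problem is inconsistent and its points of least violation form a half circle. For $b=0$ it is consistent, but its solution $x^*$ has no KKT multipliers. In both cases $x^*$ is not stationary for $\rho f_0+F$ on $R_+$ for any $\rho>0$. Nevertheless, if $x^*$ is an accumulation point of a bounded run, Theorem 3 shows that the penalty parameter changes only finitely often and that the convergence is Q-quadratic.
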